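# THE ARITHMETIC COMPLEXITY OF FEASIBLE SUBGRADIENT METHODS, WITH AND WITHOUT GRADIENT SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the real arithmetic operations needed to minimize, within $\epsilon$, an extended real-valued convex function whose domain is the graph of a given $n\times n$ matrix over the unit ball. The function is 1-Lipschitz in the coordinates of this ball. The oracle may be called only in the domain, where it returns the value and an arbitrary subgradient, with no bound on the component normal to the domain. We prove unconditionally that every deterministic method needs $\Omega(n^2\min\{\epsilon^{-2},\,n\log(1/\epsilon)/\log^2 n\})$ operations. This is tight up to a constant for $\epsilon\ge\sqrt{\log n/n}$, and up to $\log^2 n$ for every smaller $\epsilon$. For $\epsilon\ge n^{-1/2}$, we give a gradient sampling method, using fast matrix multiplication, that succeeds with probability $2/3$ in $\tilde O(n^2/\epsilon)$ operations. At $\epsilon=n^{-1/2}$ and up to logarithms, sampling therefore costs $n^{5/2}$, while every deterministic method costs $n^3$.

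**Keywords** Gradient sampling; Subgradient method; Arithmetic complexity; Lower bound; Randomization.

**Mathematics Subject Classification** 90C25; 90C60; 68Q17.

## 1 Introduction

The efficiency of a subgradient method is usually measured by the number of subgradients it requests. By this measure the classical method cannot be improved in high dimension: it reaches accuracy $\epsilon$ with $O(\epsilon^{-2})$ subgradients, and no deterministic or randomized method needs fewer [14]. Running time is a different matter. If the domain of the objective function lies in a dense affine subspace, then turning a subgradient into a feasible step takes a matrix–vector product. The method then costs $O(n^2/\epsilon^2)$ operations, nearly all spent on staying in the domain.

Hu, Sim and Yang [11] bring the gradient sampling technique of Burke, Lewis and Overton [4] to this setting. They treat extended real-valued convex functions with bounded relative gradients, allow the domain to have empty interior, and keep every sampling point inside it. For nuclear norm minimization over an affine subspace, they observe that sampling reduces the running time by a factor of two or three. Their analysis concerns convergence only. It leaves open whether sampling can save time in a way that no deterministic method can match.

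Randomized smoothing gives partial evidence that it can. Duchi, Bartlett and Wainwright [10] group the sampled gradients into $O(n^{1/4}/\epsilon)$ batches, and Bubeck et al. [3] and Carmon et al. [5] into $\tilde O(n^{1/3}\epsilon^{-2/3})$ batches. Even at one matrix–vector product per batch, these bounds save nothing when $n\ge\epsilon^{-4}$, and they give at best $n^{8/3}$ operations at $\epsilon=n^{-1/2}$. Building on Lan's gradient sliding [13], Thekumparampil et al. [17] reduce the number of projections to $O(1/\epsilon)$ deterministically. Their method evaluates subgradients outside the feasible set and needs a Lipschitz bound there, so it does not apply to extended real-valued functions.

Few lower bounds on running time are known. Jiang et al. [12] conjecture that cubic time is necessary for convex feasibility with a separation oracle. For that problem, Obozov and Gasnikov [16] propose a deterministic lower bound of order $n^2\ell\min\{n,\ell\}$, where $\ell\ge C\log n$ is the logarithm of the inverse accuracy. Their bound reaches $n^2$ operations per oracle call only when the accuracy is exponentially small in $n$.

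In this paper, we study *feasible* methods, which call the oracle only in the domain, on an $n$-dimensional domain in $\mathbb R^{2n}$. Under the assumptions of Section 2, and in unit-cost real arithmetic, we prove two results.

- Every deterministic feasible method needs $\Omega(n^2\min\{\epsilon^{-2},\,n\log(1/\epsilon)/\log^2n\})$ operations, even with free preprocessing of the domain (Theorem 5.1). In particular, the classical subgradient method has optimal deterministic *running time* for $\epsilon\ge\sqrt{\log n/n}$.
- For $\epsilon\ge n^{-1/2}$, a feasible gradient sampling method succeeds with probability $2/3$ using $\tilde O(\epsilon^{-2})$ oracle calls and $\tilde O(n^2/\epsilon)$ operations (Theorem 4.1).

In the common range, sampling gains a factor $1/\epsilon$ over all deterministic feasible methods, up to logarithms. No complexity conjecture is involved. The lower bound does use the oracle's freedom to return subgradients with very large normal components. It therefore does not apply to an oracle that returns relative gradients, and it does not settle the conjecture of [12].

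Both results come from one observation. In $o(n^2)$ operations, a method can inspect the tangential part of a new subgradient along only $o(n)$ directions. An adversary can foresee the directions chosen by a deterministic method and hide the useful information elsewhere. A sampling method never needs its exact iterate. It needs only a Gaussian point centered there, and such a point can be produced exactly by inspecting a few random directions.

From [16] we take the idea of combining generic normals to the graph of a matrix with a dimension count on the numbers that a method reads. Our adversary must also supply exact values of one convex function, at any accuracy, and it does so by moving the matrix during the computation.

Section 2 states the model and the algorithm. Section 3 proves convergence, and Section 4 shows how to compute the sampling points cheaply. Section 5 proves the lower bound.

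## 2 The accelerated method based on gradient sampling

We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_C$ for the projection onto a closed convex set $C$, and $a_+=\max\{a,0\}$. Logarithms are natural, and $\tilde O$ hides powers of $\log n$. The dimension $n$ is always assumed larger than an absolute constant.

The problem is
$$\text{(P)}\qquad \min_{x\in\mathbb R^{2n}} f(x),$$
where $f:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ is convex, with optimal value $f_*$. We make two assumptions.

**(A1)** A matrix $M\in\mathbb R^{n\times n}$ with $\|M\|\le1$ is given, and $\operatorname{dom}f=X:=\{Bu:\|u\|\le1\}$, where $Bu:=(u,Mu)$.

**(A2)** The function $\varphi(u):=f(Bu)$ is 1-Lipschitz on the unit ball.

At $x\in X$, the oracle returns $f(x)$ and some $\hat g\in\partial f(x)$. If $x=Bu$ with $\|u\|<1$, then $B^T\hat g\in\partial\varphi(u)$. The subdifferential $\partial f(x)$ is invariant under adding vectors normal to $X$, so (A2) does not bound $\hat g$ itself. A point $x\in X$ is *$\epsilon$-optimal* if $f(x)\le f_*+\epsilon$.

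**Definition 2.1.** A *method* is a program for a random access machine whose cells hold real numbers. It may depend on $n$ and $\epsilon$, and its input is $M$. An instruction is one of $+,-,\times,\div,\sqrt{\cdot},\lfloor\cdot\rfloor$, a comparison, or a direct or indirect memory access. It costs one operation and reads at most four cells. An oracle call, which transfers a vector each way, costs $n$ operations and reads at most $4n$ cells. The output counts as a last oracle call.

A *randomized* method may also draw standard Gaussian numbers at unit cost. A method is *feasible* if, on every instance satisfying (A1)–(A2), it calls the oracle only at points of $X$.

Each call of a method for $\varphi$ can be served with one product by $B$ and one by $B^T$. Applied on the ball of radius $1-\epsilon/2$, the classical subgradient method thus takes $O(n^2/\epsilon^2)$ operations. The deterministic cutting-plane method of [16, Theorem 2.3] makes $O(1+n\log(1+\epsilon^{-2}/n))$ iterations of cost $O(n^2)$, and so takes $O(n^3\log(1/\epsilon))$ operations.

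For the algorithm, we extend $\varphi$ to a 1-Lipschitz convex function on $\mathbb R^n$. In the rest of this section and in Sections 3 and 4, we take $n$ to be a power of two, by appending zero columns to $B$ if necessary.

**Accelerated gradient sampling method (AGS).**

**Step 1.** (Initialization) Set $\lambda=\epsilon/100$, $\sigma=\lambda/\sqrt n$, $N=\lceil1/\lambda\rceil$ and $C=\{u:\|u\|\le1-4\lambda\}$. Let $K=2^L-1$, with $L\ge1$ the least integer such that $2(1+\log K)\le\lambda K$. Set $s_0=o_0=0$ and $k=1$.

**Step 2.** (Gradient sampling) Set $\alpha_k=2/(k+1)$, $y=(1-\alpha_k)s_{k-1}+\alpha_ko_{k-1}$ and $u_0=u_1=z_0=y$. For $j=1,\dots,K$, draw an independent $\xi_j\sim\mathcal N(0,I)$ and set
$$g_j=\nabla\varphi(u_j+\sigma\xi_j),\qquad z_j=y-\frac\lambda j\sum_{i=1}^jg_i,\qquad u_{j+1}=u_j+\frac{z_j-u_j}{j+1}.\tag{2.1}$$

**Step 3.** (Solution update) With $\bar g=\frac1K\sum_{j=1}^Kg_j$, set
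$$o_k=P_C\Big(o_{k-1}-\frac{\lambda}{2\alpha_k}\bar g\Big),\qquad s_k=(1-\alpha_k)s_{k-1}+\alpha_ko_k.$$
If $k=N$, return $Bs_N$. Otherwise increase $k$ and repeat from Step 2.

**Remark 2.1.** The gradients in (2.1) exist with probability 1. Since $y\in C$ and $\|u_j-y\|\le\lambda$, the sampling point lies in the open unit ball whenever $\|\xi_j\|\le2\sqrt n$. This fails with probability at most $e^{-n/2}$ per sample.

**Remark 2.2.** The outer loop accelerates a Moreau envelope, as in [17]. The inner loop samples around running averages, as in [15, 8], so that the centers $u_j$ move slowly. Executed literally, AGS would still cost $\tilde O(n^2/\epsilon^2)$. The saving comes from Section 4, where the inner loop is carried out without computing $g_j$, $z_j$ or $u_j$.

## 3 Convergence analysis

Define
$$F(u)=\mathbb E\,\varphi(u+\sigma\xi),\qquad G(u)=\min_z\Big\{F(z)+\frac{\|z-u\|^2}{2\lambda}\Big\},$$
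where $\xi\sim\mathcal N(0,I)$. Both functions are convex, and $\nabla G$ is $(1/\lambda)$-Lipschitz. Since $\varphi\le F\le\varphi+\lambda$ and $F-\lambda/2\le G\le F$, we have $|G-\varphi|\le\lambda$.

The next two lemmas concern one execution of Step 2, and expectations are conditional on its starting state. Let $R(z)=\|z-y\|^2/(2\lambda)$, and let $p$ minimize $F+R$. Put
$$l_j(u)=\frac1j\sum_{i=1}^j\big(F(u_i)+\langle g_i,u-u_i\rangle\big),\qquad \delta_j=\frac{2\lambda(1+\log j)}j .$$
Given the earlier samples, $g_i$ has mean $\nabla F(u_i)$. Hence
$$\mathbb E\,l_j(u)\le F(u)\quad\text{for every fixed }u.\tag{3.1}$$

**Lemma 3.1.** *For $1\le j\le K$,*
$$\mathbb E\,(F+R)(u_j)\le\mathbb E\,(l_j+R)(z_j)+\delta_j,\tag{3.2}$$
$$\mathbb E\|u_j-p\|^2+\mathbb E\|z_j-p\|^2\le2\lambda\delta_j.\tag{3.3}$$

*Proof.* Let $A_0=0$ and $A_i=i(l_i+R)$. The quadratic $A_i$ has Hessian $(i/\lambda)I$ and minimizer $z_i$. Since $\|z_i-z_{i-1}\|\le2\lambda/i$,
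$$\begin{aligned}F(u_i)+\langle g_i,z_{i-1}-u_i\rangle+R(z_{i-1})&=A_i(z_{i-1})-A_{i-1}(z_{i-1})\\&\le A_i(z_i)-A_{i-1}(z_{i-1})+2\lambda/i.\end{aligned}$$
We have $z_{i-1}-u_i=(i-1)(u_i-u_{i-1})$. By convexity, the expectation of the left side is therefore at least that of $iF(u_i)-(i-1)F(u_{i-1})+R(z_{i-1})$. Sum over $i\le j$. Since $u_j$ is the mean of $z_0,\dots,z_{j-1}$, we have $\sum_iR(z_{i-1})\ge jR(u_j)$, and (3.2) follows.

Next,
$$(F+R)(u_j)\ge(F+R)(p)+\frac{\|u_j-p\|^2}{2\lambda},\qquad (l_j+R)(z_j)=(l_j+R)(p)-\frac{\|z_j-p\|^2}{2\lambda}.$$
Substituting these in (3.2) and applying (3.1) at $p$ gives (3.3). ■

Step 2 therefore supplies, in expectation, an inexact oracle for $G$ in the sense of [9].

**Lemma 3.2.** *Let $m(u)=l_K(u)-\frac\lambda2\|\bar g\|^2$. Then $\mathbb E\,m(u)\le G(u)$ for every fixed $u$. Moreover, there is a random variable $\Delta$ with $\mathbb E\Delta\le2\lambda^2$ such that*
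$$G(u)\le m(u)+\|u-y\|^2/\lambda+\Delta\quad\text{for all }u.$$

*Proof.* We have $m(u)=\min_z\{l_K(z)+\|z-u\|^2/(2\lambda)\}$. The first claim follows from (3.1) by taking for $z$ the minimizer that defines $G(u)$.

Since $\nabla G(y)=(y-p)/\lambda$, we have $\nabla G(y)-\bar g=(z_K-p)/\lambda$. Smoothness of $G$ and Young's inequality give the displayed bound with
$$\Delta=G(y)-m(y)+\|z_K-p\|^2/(2\lambda).$$
Here $G(y)\le(F+R)(u_K)$ and $m(y)=(l_K+R)(z_K)$. By Lemma 3.1, $\mathbb E\Delta\le2\delta_K\le2\lambda^2$. ■

**Theorem 3.1.** *Under* (A1)–(A2) *and for $0<\epsilon\le1$, the output of AGS satisfies $\mathbb E f(Bs_N)-f_*\le14\lambda$. It is thus $\epsilon$-optimal with probability at least $0.86$.*

*Proof.* Let $u^*$ minimize $G$ on $C$, and put $D_k=\|o_k-u^*\|^2$. In iteration $k$ we have $s_k-y=\alpha_k(o_k-o_{k-1})$, and $o_k$ minimizes $m+\frac{\alpha_k}\lambda\|\cdot-o_{k-1}\|^2$ on $C$. Lemma 3.2 and strong convexity give
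$$\begin{aligned}G(s_k)&\le(1-\alpha_k)m(s_{k-1})+\alpha_k\Big(m(o_k)+\frac{\alpha_k}\lambda\|o_k-o_{k-1}\|^2\Big)+\Delta\\&\le(1-\alpha_k)m(s_{k-1})+\alpha_km(u^*)+\frac{\alpha_k^2}\lambda(D_{k-1}-D_k)+\Delta.\end{aligned}$$
With $E_k=\mathbb E\,G(s_k)-G(u^*)\ge0$, this yields
$$E_k\le(1-\alpha_k)E_{k-1}+\frac{\alpha_k^2}\lambda\mathbb E(D_{k-1}-D_k)+2\lambda^2.$$
Divide by $\alpha_k^2$ and sum, using $\alpha_1=1$ and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$. We obtain $E_N\le\alpha_N^2/\lambda+2N\lambda^2\le8\lambda$. Finally, $|G-\varphi|\le\lambda$ and $\min_C\varphi\le f_*+4\lambda$. The last claim is Markov's inequality. ■

## 4 Calculating the sampling points

To run Step 2, we must give the oracle the points $B(u_j+\sigma\xi_j)$. Applying the recursion (2.1), started from zero, to the returned subgradients $\hat g_j$ costs $O(n)$ per sample. It produces vectors $\hat u_j$ with
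$$u_j-y=B^T\hat u_j.\tag{4.1}$$
Thus an inner product $\langle h,u_j-y\rangle=\langle Bh,\hat u_j\rangle$ costs $O(n)$ once $Bh$ is known. We show that $\tilde O(n)$ such inner products suffice for a whole inner loop.

### 4.1 Shifting a Gaussian variable

We use the reflection-maximal coupling (see, e.g., [2]) one coordinate at a time. Sampling coordinates to avoid a full matrix–vector product is an idea familiar from [6]. Here the resulting distribution is exact.

**Lemma 4.1.** *Let $\zeta\sim\mathcal N(0,1)$, let $E$ be an independent exponential variable of mean 1, and let $\mu\in\mathbb R$. Put $\zeta'=\zeta$ if $E\ge\mu^2/2-\mu\zeta$, and $\zeta'=\mu-\zeta$ otherwise. Then $\zeta'\sim\mathcal N(\mu,1)$. For $\bar\mu\ge0$, the event*
$$E<\bar\mu^2/2+\bar\mu|\zeta|\tag{4.2}$$
*has probability at most $2\bar\mu$. If $|\mu|\le\bar\mu$, then $\zeta'=\zeta$ outside this event.*

*Proof.* Let $\psi$ be the standard normal density. The unchanged outcomes contribute the density $\min\{\psi(s),\psi(s-\mu)\}$, and the reflected ones contribute $(\psi(s-\mu)-\psi(s))_+$. These sum to $\psi(s-\mu)$. The probability of (4.2) is at most $\min\{1,\bar\mu^2/2+\bar\mu\}\le2\bar\mu$. The last claim is immediate. ■

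### 4.2 Sharing shifts between samples

For $1\le t\le K$, let $b_t$ be the largest power of two dividing $t$. Define
$$J_t=\{t,\dots,t+b_t-1\},\qquad d_t=u_t-u_{t-b_t},$$
and call $\log_2b_t$ the *level* of $t$. Blocks $J_t$ of the same level are disjoint. Deleting the nonzero binary digits of $j$ one at a time, from the lowest upward, shows that
$$u_j-y=\sum_{t:\,j\in J_t}d_t.\tag{4.3}$$
The vector $d_t$ is determined before sample $t$ is needed.

At the start of the algorithm, multiply the rows of the normalized Hadamard matrix by independent random signs, as in [1]. Let $h_1,\dots,h_n$ be its columns. For every inner loop, draw independent $\zeta_{j,l}\sim\mathcal N(0,I)$ for $1\le j\le K$ and $0\le l<L$. Put $\sigma_0=\sigma/\sqrt L$.

Just before sample $t$, whose level is $l$, form $\bar\zeta=b_t^{-1/2}\sum_{j\in J_t}\zeta_{j,l}$. Apply Lemma 4.1 independently to each coordinate of $\bar\zeta$ in the basis $(h_i)$, with shifts
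$$\mu_i=\sqrt{b_t}\,\langle h_i,d_t\rangle/\sigma_0.\tag{4.4}$$
Call the result $\bar\zeta'$, and put $c_t=(\bar\zeta'-\bar\zeta)/\sqrt{b_t}$. The $j$th oracle call is made at
$$By+\sigma_0\sum_{l<L}B\zeta_{j,l}+\sigma_0\sum_{t:\,j\in J_t}Bc_t.\tag{4.5}$$

**Lemma 4.2.** *The point (4.5) equals $B(u_j+\sigma\xi_j)$, where the $\xi_j$, over all inner loops, are independent standard Gaussian vectors, jointly independent of the basis $(h_i)$.*

*Proof.* If $j\in J_t$ and $t$ has level $l$, define $\xi_{j,l}=\zeta_{j,l}+c_t-d_t/\sigma_0$. For all other pairs, define $\xi_{j,l}=\zeta_{j,l}$.

When block $t$ is processed, its Gaussian and exponential variables have not yet influenced any iterate. Condition on the basis, the pairs belonging to no block, and all earlier blocks. This fixes $d_t$. By Lemma 4.1, the vector $\bar\zeta'-\sqrt{b_t}\,d_t/\sigma_0$ is standard Gaussian. It is independent of the residuals $\zeta_{j,l}-\bar\zeta/\sqrt{b_t}$, $j\in J_t$, because $\bar\zeta$ and the exponential variables are. Hence the $\xi_{j,l}$, $j\in J_t$, are conditionally independent standard Gaussians.

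By induction, the whole array $(\xi_{j,l})$ is standard Gaussian and independent of the basis. Set $\xi_j=L^{-1/2}\sum_l\xi_{j,l}$ and use (4.3). ■

**Theorem 4.1.** *Let* (A1)–(A2) *hold and let $n^{-1/2}\le\epsilon\le1$. There is a randomized feasible method that makes $\tilde O(\epsilon^{-2})$ oracle calls, uses $\tilde O(n^2/\epsilon)$ operations including preprocessing, and returns an $\epsilon$-optimal point with probability at least $2/3$.*

*Proof.* We first bound the shifts (4.4) without computing them. Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_Q$, where $Q$ is a sufficiently large multiple of $\log n$. Put
$$\nu_t=\max_{i\le Q}|\langle\omega_i,d_t\rangle|,\qquad \bar\mu_t=\frac{Q\nu_t\sqrt{b_t}}{\sigma_0\sqrt n}=\frac{Q\nu_t\sqrt{Lb_t}}{\lambda}.$$

Consider the ideal run, in which Lemma 4.1 is applied to all coordinates. By Lemma 4.2 its iterates are independent of the basis, and they do not involve the $\omega_i$. Therefore $\mathbb P(\nu_t<\|d_t\|)\le0.7^Q$. Hoeffding's inequality gives
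$$\mathbb P\big(|\langle h_i,d_t\rangle|>Q\|d_t\|/\sqrt n\big)\le2e^{-Q^2/2}.$$
There are $NK=\tilde O(n)$ samples. By a union bound and Remark 2.1, with probability at least $0.99$ all shifts satisfy $|\mu_i|\le\bar\mu_t$ and all sampling points lie in the open unit ball.

The implemented method computes $\mu_i$ only for the coordinates at which (4.2) holds with $\bar\mu=\bar\mu_t$. It leaves the other coordinates unchanged. It stops and returns $0$ if a sampling point is outside the open unit ball, which is checked from the first block of (4.5). The method is therefore feasible, and on the event above it coincides with the ideal run.

We count the selected coordinates in one ideal inner loop. The $L$ indices with $t=b_t$ contribute at most $nL$. Every other index has $t\ge3b_t$, so (2.1) and (3.3) give
$$\mathbb E\|d_t\|\le\sum_{j=t-b_t}^{t-1}\frac{\mathbb E\|z_j-u_j\|}{j+1}=\tilde O(\lambda b_tt^{-3/2}).$$
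Since $\mathbb E\nu_t\le Q\,\mathbb E\|d_t\|$, such an index contributes at most $2n\,\mathbb E\bar\mu_t=\tilde O(n(b_t/t)^{3/2})$ coordinates in expectation. On each level, $t/b_t$ runs through distinct odd integers, and $\sum_aa^{-3/2}<\infty$. The expected total is therefore $\tilde O(n)$.

Once the vectors $Bh_i$ are known, each selected coordinate costs $O(n)$ operations, both for finding $\mu_i$ from (4.1) and for its contribution to $Bc_t$. The remaining work is $\tilde O(n)$ per sample, and $O(n^2)$ per outer iteration for $By$ and $\bar g=B^T(\frac1K\sum_j\hat g_j)$. The expected cost of all iterations is $\tilde O(Nn^2+NKn)=\tilde O(n^2/\epsilon)$.

It remains to count the preprocessing. The fast Hadamard transform gives all $Bh_i$ in $O(n^2\log n)$ operations. We also need the products of $B$ with $\tilde O(s)$ Gaussian vectors, where $s=\lceil\epsilon^{-2}\rceil\le n$, and all these vectors are known in advance. Two $s\times s$ matrices can be multiplied in $O(s^{5/2})$ operations [7]. Splitting $B$ into $s\times s$ blocks, we obtain the products in $\tilde O(n^2\sqrt s)=\tilde O(n^2/\epsilon)$ operations.

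Finally, stop the method at 20 times the bound on the expected cost. By Theorem 3.1, it fails with probability at most $0.14+0.01+0.05<1/3$. ■

## 5 A lower bound for deterministic methods

We build the hard instance in rounds of about $n^2/100$ operations. Each round is first played as a trial. We then move $M$ slightly, keeping fixed every stored number that the method read during the trial. The method repeats the trial exactly, but the new subgradients have acquired a tangential component that it has not seen.

### 5.1 Moving the domain

**Lemma 5.1.** *Let $\vartheta_1,\dots,\vartheta_S$ be real analytic functions on a nonempty open set $O\subseteq\mathbb R^{n\times n}$, and let $\eta>0$. There exist a nonempty open set $O_1\subseteq O$, a vector $b\in\mathbb R^n$ and, for each index set $I$ with $|I|\le n^2/4$, a subspace $\mathcal T_I\subseteq\mathbb R^n$ of dimension at least $3n/4$, with the following property.*

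*For every $v\in\mathcal T_I$ with $\|v\|\le1$, there is an analytic diffeomorphism $\Psi$ of $O_1$ onto an open subset of $O$ such that, for all $M\in O_1$,*
$$\vartheta_i(\Psi(M))=\vartheta_i(M)\ \ (i\in I),\qquad\|(\Psi(M)-M)^Tb-v\|\le\eta.\tag{5.1}$$

*Proof.* We use the Frobenius inner product on matrices. Choose $\bar M\in O$ near which each of the finitely many maps $\vartheta_I=(\vartheta_i)_{i\in I}$ has constant rank. Let $N_I$ be the kernel of its derivative at $\bar M$.

For $\beta\in\mathbb R^n$, the image of $N_I$ under $D\mapsto D^T\beta$ is the orthogonal complement of
$$Y_I(\beta)=\{y:\beta y^T\in N_I^\perp\}.$$
As $\beta$ runs through the $n$ coordinate vectors, the subspaces $\{\beta y^T:y\in Y_I(\beta)\}$ of $N_I^\perp$ are linearly independent. Since $\dim N_I^\perp\le n^2/4$, one of them has dimension at most $n/4$. So the map $D\mapsto D^T\beta$ on $N_I$ has rank at least $3n/4$ for some $\beta$. The same then holds for all $\beta$ outside the zero set of a nonzero polynomial.

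Fix a unit vector $\beta$ that works for every $I$. Let $\mathcal T_I$ be the corresponding image, and let $D_I:\mathcal T_I\to N_I$ be a linear right inverse. Let $C_1$ bound the norms of all the $D_I$.

The constant rank theorem gives analytic charts $\chi_I$ near $\bar M$, with $\chi_I(\bar M)=0$ and $d\chi_I(\bar M)=\mathrm{Id}$, such that $\vartheta_I\circ\chi_I^{-1}$ is constant in the directions of $N_I$. Choose an open ball $U$ about $0$ on which all $\chi_I^{-1}$ are defined, take values in $O$, and satisfy $\|d\chi_I^{-1}-\mathrm{Id}\|\le\eta/C_1$. Take $\Lambda$ so large that $C_1/\Lambda$ is less than half the radius of $U$. Set
$$O_1=\bigcap_I\chi_I^{-1}(U/2),\qquad b=\Lambda\beta,\qquad\Psi(M)=\chi_I^{-1}\big(\chi_I(M)+D_Iv/\Lambda\big).$$
Then $\Psi$ preserves $\vartheta_I$, and $\Lambda(\Psi(M)-M)$ is within $\eta$ of $D_Iv$. This gives (5.1). ■

The vector $b$ is chosen before $I$. This matters, because the cells that a method reads will depend on $b$.

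### 5.2 One round

Fix a deterministic feasible method.

**Definition 5.1.** A *history* consists of a nonempty open set $O\subseteq\{M:\|M\|<1\}$ and, for each $M\in O$, the following data: a finite list of affine functions $p_k$ on $\mathbb R^{2n}$, called *pieces*, and an initial part of a computation on input $M$. Each query $x_i=(u_i,w_i)$ is answered by the value $a_i=p_{k(i)}(x_i)$ and the gradient of a piece $p_{k(i)}$. We require:

- **(H1)** The instructions, addresses, number of pieces and indices $k(i)$ do not depend on $M$. The cell contents, queries and coefficients of the pieces are analytic in $M$.
- **(H2)** $p_k(x_i)<a_i$ whenever $k\ne k(i)$.
- **(H3)** $\|B^T\nabla p_k\|<1$ for all $k$.

We use two observations.

First, suppose that (H2) and (H3) hold at a given $M$. Then the function equal to $\max_kp_k$ on $X$ and to $+\infty$ elsewhere satisfies (A1)–(A2). Let its oracle return the gradient of a largest piece. By induction on the calls, the recorded computation is the beginning of the method's run on this instance. In particular, all its queries and the next one lie in $X$, and the next instruction is well defined.

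Second, (H1) can be maintained through finitely many further instructions or comparisons by passing to a nonempty open subset of $O$. Indeed, a continuous function either vanishes identically or has a fixed strict sign on some open subset. This handles comparisons, divisions and square roots. Floors and addresses become constant in the same way. We call this *shrinking*.

**Lemma 5.2.** *Let a history and $\gamma>0$ be given. Let $\mathcal A$ be a compact set of affine functions on $\mathbb R^n$ with slopes of norm at most $1/2$, and put $q=\max_{\tau\in\mathcal A}\tau$. Suppose that $q(u_i)\le a_i-\gamma$ for all queries and all $M\in O$.*

*Then there exist $M_0\in O$, a subspace $\mathcal T$ of dimension at least $3n/4$, and $\tau_1,\dots,\tau_J\in\mathcal A$ with $J\le n/50$, with the following property. If $v\in\mathcal T$, $\|v\|\le1/4$ and*
$$\tau_j(u_i)+\langle v,u_i\rangle\le a_i-\gamma\quad\text{for all }i,j,\text{ at }M=M_0,\tag{5.2}$$
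*then the history can be extended, on an open subset of $O$, so that:*

1. *the method has stopped or has spent at least $n^2/100$ further operations, and it has made $J$ new calls;*
2. *the value returned at each new query $(u,w)$ is at least $q(u)-\gamma$;*
3. *at each $Bu\in X$, every new piece exceeds by at most $\gamma$ the maximum of the old pieces and the numbers $\tau_j(u)+\langle v,u\rangle$.*

*Proof.* **Margins.** Fix $M_0\in O$. After shrinking $O$ around $M_0$, there is $0<\mu<\min\{\gamma,1/4\}$ such that (H2) and (H3) hold with margin $\mu$. Put $\eta=4^{-n}\mu$. Shrink again so that the $u_i$, the $a_i$ and the values of the $p_k$ on $\{\|x\|\le2\}$ differ from their values at $M_0$ by at most $\eta$. Write $p_k^0$ for the piece $p_k$ at $M_0$. Apply Lemma 5.1 to the contents of all cells in use and the coefficients of all old pieces, obtaining $O_1$ and $b$.

**The trial.** Let $M_1\in O_1$. First append to the list the *caps*
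$$\tfrac12(p_k^0+p_l^0)+2\eta\qquad(k<l).$$
Then continue the computation until it stops or has spent at least $n^2/100$ further operations. It spends at most $n^2/50$.

At the $j$th new query $x=(u,w)$, choose $\tau_j$ from a fixed finite subset of $\mathcal A$ so that $\tau_j(u)\ge q(u)-\eta$. Append the piece
$$e_j(u',w')=\tau_j(u')-2j\eta+\langle b,w'-M_1u'\rangle.$$
If exactly one listed piece is largest at $x$, answer with it. Otherwise, take two largest pieces $p,p'$, append $\frac12(p+p')+\delta$, and answer with this piece. Here $\delta$ is the minimum of $\eta$ and half the least amount by which an earlier answer of this round exceeds $\frac12(p+p')$ at its query.

Assume for now that the trial queries lie in $X$; this is justified below. Then (H2) holds at the new queries, by induction. Each answer is the unique maximum when it is given. At the $j$th new query, a later piece $e_{j'}$ is at most $q(u)-2j'\eta$, whereas the answer is at least
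$$e_j(x)\ge q(u)-(2j+1)\eta.\tag{5.3}$$
Finally, (H2) implies $\delta>0$, and the choice of $\delta$ preserves (H2).

If there are old pieces, let $k_j$ maximize $p_k^0$ at the $j$th new query $x$. For every $M\in O$ and $k\ne k_j$,
$$p_k(x)\le p_k^0(x)+\eta<\tfrac12(p_k^0+p_{k_j}^0)(x)+2\eta.\tag{5.4}$$
So the only old piece that can be largest at $x$ is $p_{k_j}$.

Shrink $O_1$ so that all discrete choices in the trial, including the $\tau_j$ and $k_j$, are constant, and all its numbers are analytic in $M_1$. Let $I$ index the old cells read in the trial and the coefficients of the pieces $p_{k_j}$. Then
$$|I|\le\frac{4n^2}{50}+\frac{(2n+1)n}{50}\le\frac{n^2}4.$$
Put $\mathcal T=\mathcal T_I$.

**The replay.** Let $v$ be as in the statement, take $\Psi$ from Lemma 5.1, and let $M=\Psi(M_1)$. Use the old history at $M$, and append the new pieces with exactly the coefficients they had in the trial at $M_1$. By (5.1), every old cell read in the trial and every piece $p_{k_j}$ is unchanged. Given the same answers, the method therefore repeats the trial exactly. All new data are analytic in $M_1=\Psi^{-1}(M)$, so (H1) holds on $\Psi(O_1)$.

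At the $j$th new query, the values of $p_{k_j}$ and of all new pieces are unchanged. The other old pieces lie below a cap by (5.4). Thus (H2) holds there.

Now consider an old query $x_i$. On the new domain, (5.1) gives
$$\big|e_j(Bu)-\tau_j(u)-\langle v,u\rangle+2j\eta\big|\le\eta\qquad(\|u\|\le1).\tag{5.5}$$
With (5.2), this yields $e_j(x_i)\le a_i-\gamma+3\eta$. Every cap is at most $a_i-\mu/2+3\eta$ at $x_i$. So all old pieces other than $p_{k(i)}$, all caps and all $e_j$ lie at least $\mu/4$ below $a_i$. At least one parent of an averaged piece differs from $p_{k(i)}$, so each averaging reduces a margin $m$ to no less than $m/2-\eta$. There are at most $n/50$ averagings and $\eta=4^{-n}\mu$, so the margin stays positive. This proves (H2).

By (5.5) and the construction, each new piece differs on $X$ by at most $n\eta$ from a convex combination of old pieces and functions $\tau_j+\langle v,\cdot\rangle$. Its slope in $u$ therefore has norm at most $1-\mu+n\eta<1$. This proves (H3) and assertion 3. Assertion 2 follows from (5.3), and assertion 1 holds by construction.

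It remains to justify the assumption on the trial. Condition (5.2) holds for $v=0$ by hypothesis. The verification above, with $v=0$ and $M=M_1$, applies after each trial call. By the first observation, the trial can then be continued and its next query lies in $X$. ■

### 5.3 The lower bound

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$ and all $0<\epsilon\le1/64$. If a deterministic feasible method returns an $\epsilon$-optimal point on every instance satisfying* (A1)–(A2), *then on some instance it uses at least*
$$c_0\,n^2\min\Big\{\frac1{\epsilon^2},\ \frac{n\log(1/\epsilon)}{\log^2n}\Big\}$$
*operations. This remains true if the operations before the first oracle call are free, provided their number is bounded in terms of $n$ and $\epsilon$. The instance is piecewise linear on $X$.*

*Proof.* By shrinking, the computation before the first call gives a history with no pieces. Put
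$$T=\min\Big\{\big\lfloor(64\epsilon)^{-2}\big\rfloor,\Big\lfloor\frac n{32\log n}\Big\rfloor\Big\},\qquad\theta^2=\frac{12\log n}n,\qquad\kappa_t=\sqrt{1-t\theta^2}\quad(0\le t\le T).$$
We extend the history in *phases* of $T$ rounds. If the method stops, the remaining rounds contain no calls.

A phase starts with a ball of center $c$ and radius $r$ inside the unit ball, a slope $0<\rho\le1/4$ and a level $\ell$, such that for all $M\in O$:

- **(P1)** $p_k(Bu)\le\ell-\rho r$ for every piece, whenever $\|u-c\|\le r$;
- **(P2)** $a_i\ge\ell+3\rho(\|u_i-c\|+r)$ for every query.

Initially $c=0$, $r=1$, $\rho=1/4$ and $\ell=0$. Within a phase, put $r'=r/(16\sqrt T)$ and $\gamma=\rho r'/(8T)$.

**Round $t$.** Suppose that orthonormal vectors $v_1,\dots,v_{t-1}$ have been chosen, and let $P_t$ project onto their orthogonal complement. Let $\mathcal A_t$ consist of the functions
$$\tau(u)=\ell-2t\gamma+\rho\kappa_t\langle y,u-c\rangle+\rho\big(\langle y',u-c\rangle-r\|y'\|\big),\tag{5.6}$$
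where $y=P_ty$ and $\|y\|,\|y'\|\le1$. Their maximum is
$$q_t(u)=\ell-2t\gamma+\rho\kappa_t\|P_t(u-c)\|+\rho(\|u-c\|-r)_+.$$
Its first norm term plays the role of the wall function in [3].

We have $q_t\le q_s-2\gamma$ for $s<t$. The hypothesis of Lemma 5.2 therefore follows from its assertion 2 for earlier queries of this phase, and from (P2) for older ones. The lemma gives $M_0$, $\mathcal T$ and functions $\tau_j$. Let $y_j$ be their vectors $y$ in (5.6), and put
$$W=\mathcal T\cap\{c,v_1,\dots,v_{t-1},y_1,\dots,y_J\}^\perp.$$
Then $\dim W\ge n/2$.

We choose a unit vector $v_t\in W$ meeting two requirements. The first is
$$\langle v_t,u_i-c\rangle\le\theta\,\|P_W(u_i-c)\|\tag{5.7}$$
at $M_0$, for each of the at most $n^2$ earlier queries of this phase. For the second, put $\alpha=8\log n$ and
$$\Phi_t=\sum_y\exp\big(-\alpha\langle y,v_1+\dots+v_t\rangle\big),\qquad\Phi_0=0,$$
where $y$ runs over the vectors $y_j$ of rounds $1,\dots,t$ of this phase. We require
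$$\Phi_t\le\frac{e^{\alpha^2/n}}{1-1/n}\,\Phi_{t-1}+\frac n{50}.\tag{5.8}$$

To see that such a choice exists, let $v$ be uniform on the unit sphere of $W$. Then $\mathbb E\,e^{\langle z,v\rangle}\le e^{\|P_Wz\|^2/n}$ for every $z$. Each inequality (5.7) thus fails with probability at most $e^{-\theta^2n/4}=n^{-3}$, so all of them hold with probability at least $1-1/n$. The terms of $\Phi_t$ from earlier rounds have expected sum at most $e^{\alpha^2/n}\Phi_{t-1}$. Each new term equals 1, because $y_j$ is orthogonal to $v_1,\dots,v_t$. Conditioning on (5.7) shows that some $v_t$ satisfies both requirements.

We check (5.2) for $v=\rho v_t$, noting that $\langle v_t,c\rangle=0$. For an earlier query of this phase, put $d=P_t(u_i-c)$. Since $y_j\perp W$, inequality (5.7) and the Cauchy–Schwarz inequality give
$$\kappa_t\langle y_j,d\rangle+\langle v_t,d\rangle\le\kappa_t\|d-P_Wd\|+\theta\|P_Wd\|\le\kappa_{t-1}\|d\|.$$
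Consequently,
$$\tau_j(u_i)+\langle v,u_i\rangle\le q_{t-1}(u_i)-2\gamma\le a_i-\gamma.$$
For a query of an earlier phase, the left side is at most $\ell+3\rho\|u_i-c\|$, and (P2) applies. So Lemma 5.2 extends the history by one round.

**End of the phase.** Let $\Sigma=v_1+\dots+v_T$. Since $T\alpha^2/n\le2\log n$, inequality (5.8) gives $\Phi_T\le n^4$. Hence $-\langle y_j,\Sigma\rangle\le1/2$ for every $y_j$ of the phase. Put
$$c'=c-\frac r{2\sqrt T}\,\Sigma=c-8r'\Sigma.$$
Then $\|c'-c\|=r/2$, so the ball of center $c'$ and radius $r'$ lies in the old ball. On the new ball, the last term of (5.6) is nonpositive. For a function $\tau_j$ of round $t$, we therefore have there
$$\tau_j(u)+\rho\langle v_t,u\rangle\le\ell+8\rho r'\big(\tfrac12-1\big)+2\rho r'=\ell-2\rho r'.$$
By (P1) and assertion 3 of Lemma 5.2, applied $T$ times, every piece satisfies
$$p_k(Bu)\le\ell-\tfrac{15}8\rho r'\qquad(\|u-c'\|\le r').\tag{5.9}$$
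By (P2) and assertion 2, every answer satisfies
$$a_i\ge\ell-\tfrac38\rho r'+\rho(\|u_i-c\|-r)_+.\tag{5.10}$$

Set $\ell'=\ell-\rho r'$ and $\rho'=\rho r'/(12r)$. Then (5.9) gives (P1) for the new parameters. Since $\|u_i-c'\|+r'\le(\|u_i-c\|-r)_++2r$, inequality (5.10) gives (P2). Thus another phase can start, with $\rho'r'=\rho r/(3072\,T)$.

**Counting.** By (5.9) and (5.10), at the end of a phase every query made so far has error greater than $\rho r'$, on the instance defined by the current pieces. In the first phase, $\rho r'=1/(64\sqrt T)$. After $k$ phases, the error is therefore greater than $(64\sqrt T)^{-(2k-1)}$.

Let $k$ be the largest integer with $(64\sqrt T)^{2k-1}\le1/\epsilon$. Then
$$k\ge\max\Big\{1,\ \frac{\log(1/\epsilon)}{3\log(64\sqrt n)}\Big\}.$$
The output counts as a query, so the method cannot have stopped within $k$ phases. It has thus spent at least $kTn^2/100$ operations. Each of the two possible values of $T$ gives the stated bound. ■

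Combining Theorems 4.1 and 5.1 with the two deterministic methods recalled in Section 2 gives the following comparison.

**Corollary 5.1.** *Consider feasible methods under* (A1)–(A2), *in the model of Definition 2.1, with $0<\epsilon\le1/64$.*

1. *For $\epsilon\ge\sqrt{\log n/n}$, the deterministic complexity is $\Theta(n^2/\epsilon^2)$.*
2. *For smaller $\epsilon$, it lies between $\Omega(n^3\log(1/\epsilon)/\log^2n)$ and $O(n^3\log(1/\epsilon))$.*
3. *At $\epsilon=n^{-1/2}$, every deterministic method needs $\Omega(n^3/\log n)$ operations, while AGS succeeds with probability at least $2/3$ in $\tilde O(n^{5/2})$ operations.*

**Remark 5.1.** The proof of Theorem 5.1 gives no explicit bound on the normal components of the subgradients, and it does not cover methods that call the oracle outside $X$. Both theorems count exact real operations, not bit operations. We do not know whether $\tilde O(n^2/\epsilon)$ is optimal for randomized methods.
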